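\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\bf A study on the Pascal distribution and Gr\"unbaum's inequality for polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $B^*(r,p)$ for the waiting time for the $r$th success in independent trials with success probability $p$. The infimum over $p$ of the probability that $B^*(r,p)$ does not exceed its mean is known to be $(r/(r+1))^r$. This is also the constant of Gr\"unbaum's centroid inequality in dimension $r$. We show that the two facts are cases of one theorem. Let $1\le r\le n$. If a hyperplane passes through the centroid of an $n$-dimensional convex polytope, and every face lying strictly above it has dimension less than $r$, then at least the fraction $(r/(r+1))^r$ of the volume lies below it. The bound is attained for every $n\ge r$, and we determine all cases of equality. Under the same condition on the faces, we find the sharp lower bound for hyperplanes that miss the centroid. We also show that the Pascal infimum is unchanged when the number of required successes has a log-concave law on $\{1,\ldots,r\}$, provided that the mean waiting time is at least $r$.
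\end{abstract}

\section{Introduction}

Write $B^*(r,p)$ for a Pascal random variable, the waiting time for the $r$th success in independent trials with success probability $p\in(0,1]$. Chv\'atal's conjecture concerns the smallest probability that a binomial variable with integer mean does not exceed that mean. It was settled by Janson (2021) for large numbers of trials, and by Sun (2021) and Barabesi et al.\ (2023) in general. Li et al.\ (2023) studied the same probability for the Poisson, geometric and Pascal distributions. They recorded a referee's conjecture that
\begin{equation}\label{pascal}
\inf_{0<p\le1}P\big(B^*(r,p)\le r/p\big)=\Big(\frac r{r+1}\Big)^r,
\end{equation}
reduced it to the inequalities
\begin{equation}\label{arn}
a_r(n):=P\Big(B^*\Big(r,\frac r{n+1}\Big)\le n\Big)\ge\Big(\frac r{r+1}\Big)^r,\qquad n\ge r,
\end{equation}
and proved it for $r=1,2,3$. Guo et al.\ (2023) proved it for all $r$, together with its negative binomial version for real $r>0$.

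The same constant occurs in geometry. Gr\"unbaum (1960) showed that a hyperplane through the centroid of a convex body in $\mathbb R^n$ leaves at least the fraction $(n/(n+1))^n$ of the volume on each side. The number $a_r(n)$ is such a fraction. Indeed, if $U_{(1)}\le\cdots\le U_{(n)}$ are the order statistics of $n$ independent uniform variables on $[0,1]$, then
\begin{equation}\label{order}
P\big(B^*(j,p)\le n\big)=P(U_{(j)}\le p),\qquad E[U_{(j)}]=\frac j{n+1},\qquad 1\le j\le n.
\end{equation}
So $a_r(n)$ is the fraction of the simplex $\{0\le u_1\le\cdots\le u_n\le1\}$ below the hyperplane $u_r=r/(n+1)$, which contains the centroid. However, (\ref{arn}) is stronger than what Gr\"unbaum's inequality gives. The dimension $n$ has been replaced by $r$, the number of vertices above the hyperplane. This suggests a question.

\medskip
{\bf Question 1.} Does (\ref{arn}) hold for every convex polytope, of any dimension, that has at most $r$ vertices above a hyperplane through its centroid?
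\medskip

The answer is yes, and only the dimensions of the faces above the hyperplane matter. Call the last coordinate of a point of $\mathbb R^n$ its \emph{height}, and put $H=\{x_n=0\}$. For a convex body $K$, let $Z_K$ be the height of a uniform random point of $K$, and let $h(K)$ be the largest height in $K$. For $1\le r\le n$, let $\cP(n,r)$ be the class of $n$-dimensional convex polytopes $K\subset\mathbb R^n$ such that $H$ meets the interior of $K$ and
\begin{equation}\label{face}
\text{every face of $K$ contained in $\{x_n>0\}$ has dimension at most $r-1$.}
\end{equation}
Condition (\ref{face}) holds if at most $r$ vertices have positive height. It is automatic if $r=n$.

\begin{thm}\label{main}
Let $1\le r\le n$. If $K\in\cP(n,r)$ and $E[Z_K]=0$, then
\begin{equation}\label{mainineq}
P\big(Z_K\le E[Z_K]\big)\ge\Big(\frac r{r+1}\Big)^r.
\end{equation}
For each pair $(n,r)$, equality holds for some simplex.
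\end{thm}

The simplex above gives (\ref{arn}), and the case $r=n$ is Gr\"unbaum's inequality for polytopes. The constants $1/2$, $4/9$ and $27/64$ of Li et al.\ (2023) thus have a meaning in every dimension. If an open half-space with the centroid on its boundary contains more than $1/2$, $5/9$ or $37/64$ of the volume of a polytope, then it contains a whole edge, a whole $2$-face or a whole $3$-face, respectively.

Gr\"unbaum's inequality has been extended to projections by Stephen and Zhang (2017), to sections by Myroshnychenko et al.\ (2018), and to hyperplanes that miss the centroid by Letwin and Yaskin (2024). Fu et al.\ (2026) applied the inequalities of Gr\"unbaum and of Letwin and Yaskin to simplices in their proof of Feige's $1/e$ conjecture. The constants in these works take no account of the faces. To our knowledge, Question 1 has not been considered before.

In Section 2 we reduce a polytope in $\cP(n,r)$ to a convex body of dimension $r$. Section 3 contains the proof of Theorem \ref{main} and the cases of equality. In Section 4 we improve the lower bound of Letwin and Yaskin on $\cP(n,r)$, and in Section 5 we return to the Pascal distribution.

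\section{The reduction to dimension $r$}

All our results rest on the following one.

\begin{pro}\label{reduce}
For every $K\in\cP(n,r)$ there is a convex body $L\subset\mathbb R^r$ such that
\begin{gather}
h(L)=h(K),\qquad P(Z_L\le0)=P(Z_K\le0),\label{red1}\\
(r+1)E[Z_L]\le(n+1)E[Z_K].\label{red2}
\end{gather}
\end{pro}

For $n=1$ we take $L=K$. In the rest of this section $n\ge2$.

\subsection{Mixed volumes of the sections}

Let $V$ be the mixed volume of nonempty compact convex sets in $\mathbb R^m$, where $m=n-1$. The symbol $M[j]$ means that the argument $M$ is repeated $j$ times. We use three classical facts (Schneider 2014, Sections 5.1 and 7.4).

\begin{itemize}
\item[(V1)] $V$ is symmetric, nonnegative, increasing under inclusion and Minkowski linear in each argument, and $V(M[m])$ is the volume of $M$. If $\dim M<j$, then $V(M[j],\ldots)=0$.
\item[(V2)] For polytopes $M,P_1,\ldots,P_{m-1}$,
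$$
V(M,P_1,\ldots,P_{m-1})=\frac1m\sum_{|\xi|=1}\Big(\max_{y\in M}\langle\xi,y\rangle\Big)\,\widetilde V\big(P_1^\xi,\ldots,P_{m-1}^\xi\big).
$$
Here $P^\xi$ is the face of $P$ on which $\langle\xi,\cdot\rangle$ is maximal, and $\widetilde V$ is the mixed volume in dimension $m-1$, with $\widetilde V=1$ if $m=1$. Only finitely many terms are nonzero.
\item[(V3)] For $1\le k\le m$, the function $s\mapsto V\big(((1-s)M_0+sM_1)[k],M[m-k]\big)^{1/k}$ is concave on $[0,1]$. This is the general Brunn--Minkowski theorem, a consequence of the Alexandrov--Fenchel inequality.
\end{itemize}

Fix $K\in\cP(n,r)$, and let $[-d,h]$ be its range of heights, so that $d,h>0$. Put $K_t=\{y\in\mathbb R^{n-1}:(y,t)\in K\}$. After dilating the first $n-1$ coordinates, we may suppose that $K_0$ has volume $1$. Define
$$
A_j(t):=V\big(K_t[j-1],K_0[n-j]\big),\qquad -d\le t\le h,\quad 1\le j\le n.
$$
Then $A_1\equiv1$, $A_j(0)=1$, and $A_n(t)$ is the volume of $K_t$. Convexity gives $K_{(1-s)t+st'}\supset(1-s)K_t+sK_{t'}$. Hence, by (V1) and (V3),
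\begin{equation}\label{concave}
A_j^{1/(j-1)}\text{ is concave on }[-d,h],\qquad 2\le j\le n.
\end{equation}

Put $t_0=0$, and let $t_1<\cdots<t_l=h$ be the positive heights of vertices of $K$. The part of $K$ between heights $t_i$ and $t_{i+1}$ is the convex hull of its top and bottom. Therefore
\begin{equation}\label{linear}
K_t=\frac{t_{i+1}-t}{t_{i+1}-t_i}K_{t_i}+\frac{t-t_i}{t_{i+1}-t_i}K_{t_{i+1}},\qquad t_i\le t\le t_{i+1}.
\end{equation}
In particular, each $A_j$ is continuous and piecewise polynomial on $[0,h]$. Taking $i=0$ gives
\begin{equation}\label{slope}
A_j'(0+)=(j-1)\lambda,\qquad\text{where}\quad\lambda:=\frac{V(K_{t_1},K_0[n-2])-1}{t_1}.
\end{equation}
So all the functions in (\ref{concave}) have value $1$ and right derivative $\lambda$ at $0$.

\subsection{The part above the hyperplane}

Condition (\ref{face}) enters through the next lemma. Identity (\ref{ode}) in its proof resembles the derivative relations for quermassintegrals of inner parallel bodies, which go back to Hadwiger; see Hern\'andez Cifre and Saor\'in (2010).

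\begin{lem}\label{upper}
We have
\begin{align}
n\int_0^hA_n(t)\,dt&=r\int_0^hA_r(t)\,dt,\label{mom0}\\
n(n+1)\int_0^htA_n(t)\,dt&=r(r+1)\int_0^htA_r(t)\,dt.\label{mom1}
\end{align}
\end{lem}

\noindent{\bf Proof.} Let $r\le j\le n-1$ and $t_i<t<t_{i+1}$. We first show that
\begin{equation}\label{ode}
tA_{j+1}'(t)=j\big(A_{j+1}(t)-A_j(t)\big).
\end{equation}
For a unit vector $\xi\in\mathbb R^{n-1}$, define
$$
\sigma_\xi(s):=\max_{y\in K_s}\langle\xi,y\rangle,\qquad
w(\xi):=\frac1{n-1}\widetilde V\big(K_t^\xi[j-1],K_0^\xi[n-1-j]\big).
$$
The function $\sigma_\xi$ is concave on $[-d,h]$ and affine on $[t_i,t_{i+1}]$. By (V2), (\ref{linear}) and multilinearity,
\begin{gather*}
A_{j+1}(t)=\sum_\xi\sigma_\xi(t)w(\xi),\qquad A_j(t)=\sum_\xi\sigma_\xi(0)w(\xi),\\
A_{j+1}'(t)=j\sum_\xi\sigma_\xi'(t)w(\xi).
\end{gather*}
Thus it suffices to prove that
\begin{equation}\label{tangent}
\sigma_\xi(0)=\sigma_\xi(t)-t\sigma_\xi'(t)\qquad\text{whenever }w(\xi)>0.
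\end{equation}

Fix such a $\xi$. By (V1), $\dim K_t^\xi\ge j-1$. The concavity of $\sigma_\xi$ gives
\begin{equation}\label{support}
\langle\xi,y\rangle\le\sigma_\xi(t)+\sigma_\xi'(t)(s-t)\qquad\text{for all }(y,s)\in K.
\end{equation}
The points of $K$ at which equality holds form a face $G$. This face contains $K_s^\xi\times\{s\}$ for every $s\in[t_i,t_{i+1}]$, so
$$
\dim G\ge\dim K_t^\xi+1\ge j\ge r.
$$
By (\ref{face}), $G$ is not contained in $\{x_n>0\}$. Since $G$ is convex and has points of height $t>0$, it has a point of height $0$. Hence equality is attained in (\ref{support}) with $s=0$. This proves (\ref{tangent}), and so (\ref{ode}).

The top face of $K$ has dimension at most $r-1<j$, so $A_{j+1}(h)=0$ by (V1). Multiply (\ref{ode}) by $t^k$, where $k=0$ or $1$, and integrate by parts over $[0,h]$. The boundary terms vanish, and we obtain
$$
(j+k+1)\int_0^ht^kA_{j+1}(t)\,dt=j\int_0^ht^kA_j(t)\,dt.
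$$
Therefore neither $j\int_0^hA_j(t)\,dt$ nor $j(j+1)\int_0^htA_j(t)\,dt$ depends on $j\in\{r,\ldots,n\}$.\hfill$\Box$

\subsection{The part below the hyperplane}

As in Gr\"unbaum (1960), we compare $K^-:=K\cap\{x_n\le0\}$ with a pyramid that has base $K\cap H$ and the same volume. The depth of such a pyramid is
\begin{equation}\label{depth}
a:=n\int_{-d}^0A_n(t)\,dt.
\end{equation}

\begin{lem}\label{lower}
We have $\lambda\le1/a$ and
\begin{equation}\label{lowmom}
n(n+1)\int_{-d}^0|t|A_n(t)\,dt\le a^2.
\end{equation}
If equality holds in (\ref{lowmom}), then $d=a$ and $K^-$ is a pyramid with base $K\cap H$.
\end{lem}

\noindent{\bf Proof.} The first assertion is clear if $\lambda\le0$. Suppose that $\lambda>0$. By (\ref{concave}) and (\ref{slope}), $0\le A_n(t)^{1/(n-1)}\le1+\lambda t$ on $[-d,0]$. Hence $d\le1/\lambda$ and
$$
a\le n\int_{-1/\lambda}^0(1+\lambda t)^{n-1}dt=\frac1\lambda.
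$$

Let $\Pi$ be the convex hull of $K\cap H$ and a lowest vertex of $K$. It has volume $d/n$ and lies in $K^-$, which has volume $a/n$. So $d\le a$. Put $A_n=0$ on $[-a,-d)$, and define
$$
D(t):=A_n(t)-(1+t/a)^{n-1},\qquad -a\le t\le0.
$$
Then $\int_{-a}^0D(t)\,dt=0$. The function $A_n(t)^{1/(n-1)}-(1+t/a)$ is concave on $[-d,0]$ and vanishes at $0$. So there is $\tau\in[0,d]$ such that $D\ge0$ on $(-\tau,0]$ and $D\le0$ on $[-a,-\tau)$. Consequently
$$
\int_{-a}^0|t|D(t)\,dt=\int_{-a}^0(|t|-\tau)D(t)\,dt\le0.
$$
This is (\ref{lowmom}), because $\int_{-a}^0|t|(1+t/a)^{n-1}dt=a^2/(n(n+1))$. Equality forces $D=0$ almost everywhere, and hence $d=a$. Then $\Pi$ and $K^-$ have the same volume, so they coincide.\hfill$\Box$

\subsection{Proof of Proposition \ref{reduce}}

Set
$$
f(t):=\begin{cases}(1+t/a)^{r-1},&-a\le t\le0,\\ A_r(t),&0\le t\le h.\end{cases}
$$
If $r=1$, then $f\equiv1$, and we take $L=[-a,h]$. If $r\ge2$, then $f^{1/(r-1)}$ is continuous, affine on $[-a,0]$ and concave on $[0,h]$. Its left and right derivatives at $0$ are $1/a$ and $\lambda$. By Lemma \ref{lower}, it is concave on all of $[-a,h]$. Hence
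$$
L:=\big\{(y,t)\in\mathbb R^{r-1}\times[-a,h]:\ 0\le y_i\le f(t)^{1/(r-1)}\text{ for all }i\big\}
$$
is a convex body. In both cases $h(L)=h$, and the density of $Z_L$ is proportional to $f$.

By (\ref{mom0}) and (\ref{depth}),
$$
S:=n\int_{-d}^hA_n(t)\,dt=a+r\int_0^hA_r(t)\,dt=r\int_{-a}^hf(t)\,dt.
$$
So $P(Z_K\le0)=a/S=P(Z_L\le0)$. By (\ref{mom1}), the positive heights contribute equally to the two sides of (\ref{red2}). Thus
\begin{equation}\label{gap}
(n+1)E[Z_K]-(r+1)E[Z_L]=\frac1S\Big(a^2-n(n+1)\int_{-d}^0|t|A_n(t)\,dt\Big),
\end{equation}
which is nonnegative by Lemma \ref{lower}.\hfill$\Box$

\section{The cut through the centroid}

Let $\Delta$ be an $n$-simplex whose vertices have heights $-d<0$ and $b_1,\ldots,b_n\ge0$. The part of $\Delta$ below $H$ is the simplex obtained by shortening the edges at the lowest vertex by the factors $d/(d+b_i)$. Hence
\begin{equation}\label{simplex}
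P(Z_\Delta\le0)=\prod_{i=1}^n\frac d{d+b_i},\qquad (n+1)E[Z_\Delta]=\sum_{i=1}^nb_i-d.
\end{equation}
The choice $d=r$, $b_1=\cdots=b_r=1$ and $b_{r+1}=\cdots=b_n=0$ gives a member of $\cP(n,r)$ that attains equality in (\ref{mainineq}). The rest of Theorem \ref{main} is contained in the next statement, where the empty set has dimension $-1$.

\begin{pro}\label{equality}
Let $K\in\cP(n,r)$ and $E[Z_K]=0$. Then $P(Z_K\le0)\ge(r/(r+1))^r$. Equality holds if and only if
\begin{itemize}
\item[(i)] exactly one vertex $v$ of $K$ has negative height;
\item[(ii)] all vertices of positive height have the same height;
\item[(iii)] $\dim(F\cap H)\le n-r-1$ for every facet $F$ that does not contain $v$.
\end{itemize}
\end{pro}

\noindent{\bf Proof.} The case $n=1$ is trivial. Let $n\ge2$, and take the body $L$ constructed in Section 2, so that $E[Z_L]\le0$. We apply to $L$ a standard proof of Gr\"unbaum's inequality. The function
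$$
W(t):=P(Z_L\le t)^{1/r},\qquad -a\le t\le h,
$$
is continuous and strictly increasing, and it is concave by the Brunn--Minkowski inequality. The variable $W(Z_L)^r$ is uniform on $[0,1]$. Jensen's inequality gives
\begin{equation}\label{jensen}
P(Z_K\le0)^{1/r}=W(0)\ge W(E[Z_L])\ge E[W(Z_L)]=\frac r{r+1}.
\end{equation}

To treat equality, order the vertices of $K$ by nondecreasing height, and let $v(F)$ be the first vertex of a face $F$. We use the pulling triangulation of $K$ for this order (Stanley 1980). Its $n$-simplices are the sets $\conv\{v(F_0),\ldots,v(F_n)\}$, where $F_0\subset\cdots\subset F_n=K$ are faces with $\dim F_i=i$ and $v(F_i)\notin F_{i-1}$ for $i\ge1$. If $v(F_i)$ has positive height, then $F_i\subset\{x_n>0\}$, so $i\le r-1$. Therefore
\begin{equation}\label{pull}
\text{each $n$-simplex contains $v(K)$ and has at most $r$ vertices of positive height.}
\end{equation}

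Suppose that equality holds throughout (\ref{jensen}). Then $E[Z_L]=0$, and $W$ is affine on $[-a,h]$. So $W(t)=(t+a)/(h+a)$, and $W(0)=r/(r+1)$ gives $a=rh$. By (\ref{gap}) and Lemma \ref{lower}, $K^-$ is a pyramid with base $K\cap H$ and with apex $v$ at height $-rh$. This proves (i).

By (\ref{pull}), the centroid of every $n$-simplex of the triangulation now has height at most $0$. Since $E[Z_K]=0$, all these centroids have height $0$. So every $n$-simplex has, besides $v$, exactly $r$ vertices at height $h$ and $n-r$ vertices in $H$. Each vertex of $K$ is a vertex of one of these simplices, and (ii) follows. If a facet $F$ does not contain $v$, then $F\subset\{x_n\ge0\}$, so $F\cap H$ is empty or a face of $K$. It is therefore a union of faces of simplices of the triangulation. Each of these lies in $H$ and so has at most $n-r$ vertices. This proves (iii).

Conversely, assume (i)--(iii). Each $n$-simplex of the triangulation is spanned by $v$ and by $n$ affinely independent vertices of a facet that does not contain $v$. By (\ref{pull}) and (iii), at most $r$ of these lie above $H$ and at most $n-r$ lie in $H$. Hence exactly $r$ have height $h$ and exactly $n-r$ have height $0$. Now $E[Z_K]=0$ forces $v$ to have height $-rh$. By (\ref{simplex}), each simplex has the fraction $(r/(r+1))^r$ of its volume below $H$, and so does $K$.\hfill$\Box$

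\section{The cuts that miss the centroid}

For $K\in\cP(n,r)$, we measure the position of the centroid by
$$
\gamma(K):=\frac{(n+1)E[Z_K]}{h(K)}.
$$
Define
$$
c_r(\gamma):=\begin{cases}
\Big(\dfrac{r-\gamma}{r+1-\gamma}\Big)^r,&\gamma\le0,\\[3mm]
(1-\gamma)\Big(\dfrac r{r+1-\gamma}\Big)^r,&0<\gamma<1.
\end{cases}
$$
This function is continuous in $\gamma$. Logarithmic differentiation shows that it is strictly decreasing in both $\gamma$ and $r$. Once again, the minimum value does not depend on $n$.

\begin{pro}\label{noncentral}
For $1\le r\le n$ and $\gamma<1$,
$$
\min\big\{P(Z_K\le0):\ K\in\cP(n,r),\ \gamma(K)=\gamma\big\}=c_r(\gamma).
$$
\end{pro}

For $r=n$ this is the lower bound of Letwin and Yaskin (2024). For $r<n$ the constant is strictly larger than theirs.

\medskip
\noindent{\bf Proof.} Take $L$ from Proposition \ref{reduce}. Put $h=h(K)$, $g=E[Z_L]$ and $\gamma'=(r+1)g/h$, so that $\gamma'\le\gamma<1$. We claim that $P(Z_L\le0)\ge c_r(\gamma')$.

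If $r=1$, then $L$ is an interval $[-a,h]$ and $\gamma'=1-a/h$, and both sides equal $a/(a+h)$. If $r\ge2$, we use Theorem 4 of Letwin and Yaskin (2024). For a convex body $L\subset\mathbb R^r$ with largest height $h$ and centroid at height $g$, it states that
$$
P\big(Z_L\le g-\alpha(h-g)\big)\ge
\begin{cases}
\big(\frac{r-\alpha}{r+1}\big)^r,&-1<\alpha\le0,\\[1mm]
\big(\frac r{r+1}\big)^r(1+\alpha)^{r-1}(1-r\alpha),&0<\alpha<1/r.
\end{cases}
$$
Take $\alpha=g/(h-g)=\gamma'/(r+1-\gamma')$, which lies in $(-1,1/r)$. The left side becomes $P(Z_L\le0)$ and the right side becomes $c_r(\gamma')$. This proves the claim, and hence
$$
P(Z_K\le0)=P(Z_L\le0)\ge c_r(\gamma')\ge c_r(\gamma).
$$

To attain the bound, use (\ref{simplex}) with $b_i=0$ for $i>r$. If $\gamma\le0$, take $b_1=\cdots=b_r=1$ and $d=r-\gamma$. If $0<\gamma<1$, put $\delta=1-\gamma$ and take
$$
b_1=1,\qquad b_2=\cdots=b_r=\frac{\delta^2}{r-(r-1)\delta}<1,\qquad d=\frac{r\delta}{r-(r-1)\delta}.
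$$
In both cases $\Delta\in\cP(n,r)$, $h(\Delta)=1$ and $\gamma(\Delta)=\gamma$. In the first case the product in (\ref{simplex}) is plainly $c_r(\gamma)$. In the second it is $\frac{r\delta}{r+\delta}\big(\frac r{r+\delta}\big)^{r-1}=c_r(\gamma)$.\hfill$\Box$

\medskip
No positive bound exists for the remaining values of $\gamma$. By (\ref{pull}), which holds for every $K\in\cP(n,r)$, we always have $\gamma(K)<r$. For $1\le\gamma<r$, take $b_1=1$, $b_2=\cdots=b_r=(\gamma+d-1)/(r-1)$ and $b_i=0$ for $i>r$. Then $\gamma(\Delta)=\gamma$ for small $d$, and $P(Z_\Delta\le0)\to0$ as $d\downarrow0$.

\section{The Pascal distribution with a random number of successes}

Let $R$ take values in $\{1,\ldots,r\}$, with $\pi_j=P(R=j)$. We call $R$ \emph{log-concave} if its support consists of consecutive integers and $\pi_j^2\ge\pi_{j-1}\pi_{j+1}$ for $1<j<r$. Let $T=B^*(R,p)$ be the waiting time for the $R$th success, where the trials are independent of $R$. Then $E[T]=E[R]/p$. Theorem \ref{main} yields the following extension of (\ref{pascal}).

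\begin{pro}\label{random}
Let $R$ be log-concave on $\{1,\ldots,r\}$ and $0<p\le1$. If $E[T]\ge r$, then
$$
P\big(T\le E[T]\big)>\Big(\frac r{r+1}\Big)^r.
$$
The right side is the infimum over all such $R$ and $p$.
\end{pro}

\noindent{\bf Proof.} Let $n$ be the integer part of $E[T]$, so that $n\ge r$. Put $p_0=E[R]/(n+1)$. Then $0<p_0<p$, and (\ref{order}) gives
$$
P(T\le E[T])=\sum_{j=1}^r\pi_jP(U_{(j)}\le p)>\sum_{j=1}^r\pi_jP(U_{(j)}\le p_0).
$$
We show that the last sum is at least $(r/(r+1))^r$. For fixed $n$, it is continuous in $(\pi_j)$. Extending $(\pi_j)$ beyond its support by rapidly decaying geometric progressions and renormalizing preserves log-concavity. So we may suppose that $\pi_1,\ldots,\pi_r>0$. The ratios $q_i=\pi_{i+1}/\pi_i$ then satisfy $q_1\ge\cdots\ge q_{r-1}>0$.

We use the simplices with which Shephard (1960) realized log-concave sequences as mixed volumes. For $r\ge2$, define in $\mathbb R^{r-1}$
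$$
M:=\conv\{0,e_1,\ldots,e_{r-1}\},\qquad N:=\conv\{0,q_1e_1,\ldots,q_{r-1}e_{r-1}\}.
$$
Their mixed volumes are
$$
V\big(N[j-1],M[r-j]\big)=\frac{q_1\cdots q_{j-1}}{(r-1)!}=\frac{\pi_j}{\pi_1(r-1)!},\qquad1\le j\le r.
$$
Let $Q=\conv\big((M\times\{0\})\cup(N\times\{1\})\big)\subset\mathbb R^r$. Its section at height $t\in[0,1]$ is $(1-t)M+tN$, whose volume is proportional to
$$
\sum_{j=1}^r\pi_j\,r\binom{r-1}{j-1}t^{j-1}(1-t)^{r-j}.
$$
Thus $Z_Q$ has the law $\sum_j\pi_j\,{\rm Beta}(j,r+1-j)$. For $r=1$, the same holds with $Q=[0,1]$.

Form a pyramid over a $k$-dimensional polytope by adding a new horizontal coordinate and an apex of height $0$. This multiplies the height of a uniform point by an independent ${\rm Beta}(k+1,1)$ variable, and so it turns ${\rm Beta}(j,k+1-j)$ into ${\rm Beta}(j,k+2-j)$. Starting from $Q$ and doing this $n-r$ times, we obtain a polytope $K\subset\mathbb R^n$ for which $Z_K$ has the law $\sum_j\pi_j\,{\rm Beta}(j,n+1-j)$. In particular, $E[Z_K]=p_0$. Exactly $r$ vertices of $K$ have height $1$, and the others have height $0$. Hence $K-p_0e_n\in\cP(n,r)$. Since $U_{(j)}$ has the law ${\rm Beta}(j,n+1-j)$, Theorem \ref{main} gives
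$$
\sum_{j=1}^r\pi_jP(U_{(j)}\le p_0)=P(Z_K\le p_0)\ge\Big(\frac r{r+1}\Big)^r.
$$

Finally, if $R=r$ and $p>r/(r+1)$, then $P(T\le E[T])=p^r$. Letting $p\downarrow r/(r+1)$ identifies the infimum.\hfill$\Box$

\medskip
For $r\ge2$, the threshold $r$ in the condition $E[T]\ge r$ cannot be lowered. If $p=1$, $\pi_{r-1}=\varepsilon$ and $\pi_r=1-\varepsilon$, then $E[T]=r-\varepsilon$ and $P(T\le E[T])=\varepsilon$.

\end{document}
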